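# A Local Conjugate Gradient Bound for the Symmetric Rank One Method with Bounded Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, near a nondegenerate minimizer of a nonquadratic function, the unrestarted SR1 method with a backtracking line search obeys the polynomial error bound of the conjugate gradient method, provided that its matrices stay bounded. In this bound the spectrum of the preconditioned Hessian, together with the point 1, is enlarged by an arbitrarily small relative amount $\delta$, and a factor $1+\delta$ is lost per iteration. The constant and the admissible nonlinearity depend polynomially on $\delta$ and the matrix bounds, and not on the dimension. Each skipped update or modified direction costs a constant factor. We assume neither positive definiteness, nor a lower bound on the denominators, nor linear independence of the steps.

In Hilbert space, if the iterates converge, the matrices are bounded, and the skipped or modified iterations have density zero, the convergence factor is at most the conjugate gradient factor of the essential spectrum. No method that combines preconditioned gradients has a smaller worst-case factor. The BFGS method with the same line search lacks this property: on a family of well conditioned quadratics it asymptotically needs at least $2-o(1)$ times as many iterations as the SR1.

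## 1. Introduction

We study the local convergence of quasi-Newton methods for the problem

$$\min_x f(x), \tag{1.1}$$

where $x$ ranges over $R^n$ or a separable real Hilbert space. In the latter case "matrix" means bounded operator, and $x^Ty$ is the inner product. Let $x_*$ be a local minimizer at which $H=\nabla^2f(x_*)$ is positive definite. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The two updates of the Hessian approximation that concern us are the symmetric rank one (SR1) update

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{s_k^T(y_k-B_ks_k)} \tag{1.2}$$

and the BFGS update

$$B_{k+1}=B_k+\frac{y_ky_k^T}{s_k^Ty_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}. \tag{1.3}$$

Conn, Gould, and Toint [1991] proved that the SR1 matrices tend to $H$ when the steps are uniformly linearly independent and the denominators are not too small. The experiments of Khalfan, Byrd, and Schnabel [1993] showed that this does not account for the success of the method. With a simple backtracking line search the SR1 was faster on average than the BFGS, although its final matrices were often inaccurate and its steps often nearly dependent. They proved $(n+1)$-step superlinear convergence without linear independence, assuming a denominator condition and bounded, eventually positive definite matrices. Byrd, Khalfan, and Schnabel [1996] removed the positive definiteness for a trust region method.

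These results rest on the fact that $n+1$ vectors in $R^n$ are dependent, so they say nothing about the first $n$ iterations. The explicit superlinear rates of Rodomanov and Nesterov [2021b] for the BFGS, and of Ye, Lin, Zhang, and Chang [2021] for a corrected SR1, also take effect only after a number of iterations proportional to $n$. Kumada, Marumo, and Takeda [2026] review later bounds of this type. In Hilbert space, the theory of Griewank [1987] for Broyden-like methods measures the rate by the essential norm of the initial matrix error.

For quadratic $f$ there is a much more informative standard. Let $\Lambda$ be the spectrum of $B_0^{-1}H$, and let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The conjugate gradient method with a positive definite preconditioner $B_0$ satisfies

$$\|x_k-x_*\|_H\le \max_{z\in\Lambda}|p(z)|\;\|x_0-x_*\|_H\qquad\text{for all }p\in\mathcal P_k. \tag{1.4}$$

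This one inequality accounts for finite termination, for the square root dependence on the condition number, and for the benefit of clustered eigenvalues. On quadratics it holds for the BFGS with exact line searches (Nazareth [1979]). Scieur [2019] obtained a bound of the same kind for the SR1 on quadratics when the initial matrix error is definite.

A continuity argument does not carry such results far. Comparison with a quadratic model loses a constant factor at every iteration, so if the Hessian varies by $\epsilon$, it applies only for about $\log(1/\epsilon)$ iterations. Nor is the conclusion automatic: without restarts, the conjugate gradient recurrence generally does not recover finite termination after a single incorrect direction (Powell [1976]).

Our main result is that the SR1 method retains (1.4) on nonquadratic functions, with no restarts and no accurate line searches. Suppose that the matrices $B_k$ and $B_0^{-1}$ are bounded by $\beta$, relative to $H$, and that no update is skipped and no direction is modified. Suppose also that the relative variation of the Hessian, in a ball about $x_*$ containing the iterates, is at most $(\delta/\beta)^c$. Then

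$$\|x_k-x_*\|_H\le(\beta/\delta)^{c}(1+\delta)^k\max_{z\in\Lambda_\delta}|p(z)|\;\|x_0-x_*\|_H\qquad\text{for all }k\text{ and all }p\in\mathcal P_k. \tag{1.5}$$

Here $c$ is an absolute constant and $\Lambda_\delta$ is the relative $\delta$-neighborhood of $\Lambda\cup\{1\}$ in the complex plane. Of the three hypotheses on the updates made by Khalfan, Byrd, and Schnabel, only boundedness remains. We know of no earlier bound of this form for an unrestarted SR1 method on nonquadratic functions.

The form of (1.5) recalls the theorem of Greenbaum [1989] on conjugate gradients in finite precision, although the proof is different. Our use of a perturbation determinant is in the spirit of the sum rules of Killip and Simon [2003]. The auxiliary sequence in the proof is a variant of minimal residual smoothing (see Zhou and Walker [1994]). It is regularized for the same reason as the extrapolation of Scieur, d'Aspremont, and Bach [2020], but here the regularization occurs only in the analysis.

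Section 2 specifies the algorithm, and Section 3 proves (1.5). Section 4 derives the asymptotic rate, shows that it is optimal, and proves that the BFGS can fail to attain it. Section 5 discusses what remains open.

## 2. The Algorithm

Very little is required of the line search.

**Algorithm 2.1** SR1 method (Line Search)

**Step 0** Choose $x_0$ and a symmetric nonsingular matrix $B_0$. Let $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise let $d_k=-B_k^{-1}g_k$.

**Step 2** Find $\alpha_k\neq0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

- (a) $f(x_{k+1})\le f(x_k)$;
- (b) $f(x_{k+1})\le f(x_k+d_k)$, in case $f(x_k+d_k)\le f(x_k)+\frac14g_k^Td_k<f(x_k)$.

**Step 3** If $y_k=B_ks_k$, let $B_{k+1}=B_k$. Otherwise use (1.2).

**Step 4** Increase $k$ by one and return to Step 1.

Step 2 is satisfied by any backtracking search that starts from the unit step and has Armijo constant at most $1/4$, and also by an exact line search. When $d_k$ is an ascent direction, one backtracks along $-d_k$.

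An implementation must sometimes depart from these steps, for instance when $B_k$ is singular or the denominator in (1.2) vanishes.

**Definition** An iteration that follows Steps 1–3 is *regular*. We also permit *exceptional* iterations, of which we require only that $f(x_{k+1})\le f(x_k)$ and that $B_{k+1}-B_k$ be symmetric of rank at most two. The number of exceptional iterations among the first $k$ is denoted by $N_k$.

Skipped updates, BFGS updates, and steps computed from $B_k+\mu I$ are thus exceptional. Under the hypotheses of Theorem 3.1 of Khalfan, Byrd, and Schnabel [1993], their line search algorithm has only finitely many exceptional iterations.

Algorithm 2.1 is invariant under linear changes of variables. **From now on we use the variable $H^{1/2}(x-x_*)$, so that $x_*=0$ and $H=I$.** Thus $\|x_k\|$ is the $H$-norm of the original error, $B_k$ stands for $H^{-1/2}B_kH^{-1/2}$, and $\Lambda$ is the spectrum of $B_0^{-1}$. We put

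$$\Lambda'=\Lambda\cup\{1\},\qquad \Lambda_\delta=\{z\in\mathbb C:\ |z-\lambda|\le\delta|\lambda|\text{ for some }\lambda\in\Lambda'\}.$$

In proving upper bounds we may assume that the algorithm has not terminated.

## 3. Convergence Rate of the SR1 Independent of the Dimension

On a nonquadratic function the error is not a polynomial in $B_0^{-1}$ applied to $x_0$. In place of that polynomial we use a vector-valued analytic function $V_k(z)$, which equals $-g_k$ at zero and vanishes to order $k+1$ at infinity. By the maximum principle, (1.5) will follow if $V_k$ grows slowly with $k$ on a contour around $\Lambda'$.

For a quadratic and an exact line search, $V_{k+1}(z)$ is an orthogonal projection of $V_k(z)$. An inexact search adds a component along which the Hessian is already known. The main task is to subtract this component in a way that is stable under nonlinear perturbations.

We use the following assumptions. The last two refer to a range of indices $i\le j\le k$.

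**Assumptions**

**3.1** The function $f$ is twice continuously differentiable near $x_*=0$, with $\nabla f(0)=0$ and $\nabla^2f(0)=I$.

**3.2** The points $x_i,\dots,x_k$ lie in a ball $D$ centered at $0$ on which $f$ is twice continuously differentiable and $\|\nabla^2f(x)-I\|\le\epsilon\le1/100$.

**3.3** $\|B_j\|\le\beta$ for $i\le j\le k$.

Let $\phi_j=[2(f(x_j)-f(0))]^{1/2}$. Under Assumptions 3.1 and 3.2, $\phi_j$ is nonincreasing, $\|g_j-x_j\|\le\epsilon\|x_j\|$, and any two of $\|x_j\|$, $\|g_j\|$, $\phi_j$ agree within a factor $1.02$.

For nonreal $z$ define

$$A_j=zB_j-I,\qquad q_j=\frac{\det(A_jA_0^{-1})}{(1-z)^j},\qquad V_j(z)=q_jA_j^{-1}g_j. \tag{3.1}$$

The determinant makes sense in any dimension, because $A_jA_0^{-1}-I$ has finite rank. For complex vectors, $T$ denotes the transpose without conjugation. Let $\Phi_j(z_0,r)$ be the mean of $\log\|V_j(z)\|$ over the circle $|z-z_0|=r$.

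**Lemma 3.1** *The function $V_k$ extends analytically to $\mathbb C\setminus\Lambda'$. If $0<2r<\operatorname{dist}(0,\Lambda')$ and $\Gamma=\{z:\operatorname{dist}(z,\Lambda')=2r\}$, then for every $p\in\mathcal P_k$,*

$$\|g_k\|\le\max_{z\in\Gamma}|p(z)|\ \sup_{z_0\in\Gamma}e^{\Phi_k(z_0,r)}. \tag{3.2}$$

**Proof.** Let $S$ be the finite dimensional complex space spanned by $g_k$ and the range of $B_k-B_0$. It is invariant under $A_kA_0^{-1}=I+z(B_k-B_0)A_0^{-1}$. If $T(z)$ is the restriction of this operator to $S$, then

$$V_k(z)=(1-z)^{-k}A_0^{-1}\operatorname{adj}(T(z))\,g_k.$$

Now $A_0^{-1}=B_0^{-1}(zI-B_0^{-1})^{-1}$ is analytic off $\Lambda$, equals $-I$ at zero, and is $O(1/|z|)$ at infinity. Hence $V_k$ is analytic off $\Lambda'$, $V_k(0)=-g_k$, and $p(z)V_k(z)\to0$ at infinity.

The maximum principle on $\{z:\operatorname{dist}(z,\Lambda')\ge 2r\}$ gives $\|g_k\|\le\max_\Gamma|p|\,\|V_k\|$. Since $\log\|V_k\|$ is subharmonic, $\log\|V_k(z_0)\|\le\Phi_k(z_0,r)$ for $z_0\in\Gamma$. □

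We next reduce each regular iteration to an iteration on the function $\frac12\|x\|^2$. Call $(B,g,d,B_+,g_+)$ a *model step* if $B$ is symmetric and, for some real $\alpha$,

$$Bd=-g,\qquad g_+=g+\alpha d,\qquad B_+=B+\frac{uu^T}{u^Td},\quad\text{where }u=g+d. \tag{3.3}$$

We take $B_+=B$ if $u=0$. In either case $B_+d=d$.

**Lemma 3.2** *Let Assumptions 3.1 and 3.2 hold, and let iteration $j$ be regular, $i\le j<k$. Put $G=\int_0^1\nabla^2f(x_j+ts_j)\,dt$. Then*

$$B=G^{-1/2}B_jG^{-1/2},\quad g=G^{-1/2}g_j,\quad d=G^{1/2}d_j,\quad B_+=G^{-1/2}B_{j+1}G^{-1/2},\quad g_+=G^{-1/2}g_{j+1}$$

*form a model step, and*

$$\phi_{j+1}\le21\|u\|+5\epsilon\|g_j\|. \tag{3.4}$$

**Proof.** Since $y_j=Gs_j$, we have $y_j-B_js_j=\alpha_jG^{1/2}u$, and (3.3) follows. Note that $\|G^{\pm1/2}-I\|\le\epsilon$.

If $\|u\|\ge\|g_j\|/20$, then (3.4) follows from $\phi_{j+1}\le\phi_j$. Otherwise $\|d_j\|\le1.1\|g_j\|$, and both $\|x_j+d_j\|$ and $\|g_j+d_j\|$ are at most

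$$\|u\|+4\epsilon\|g_j\|\le0.09\|g_j\|.$$

Therefore $x_j+d_j\in D$, $-1.09\|g_j\|^2\le g_j^Td_j<0$, and $f(x_j+d_j)-f(x_j)\le-0.47\|g_j\|^2$. Condition (b) of Step 2 applies and gives $\phi_{j+1}\le1.02\|x_j+d_j\|$, which implies (3.4). □

The next lemma is algebraic. The vector $h$ is the component to be subtracted, and $e$ measures how far $B$ is from being exact along $h$. When $e=0$, the vector $\tilde g$ is updated by an exact line search along $\tilde d$, whatever the value of $\alpha$.

**Lemma 3.3** *Consider a model step and a nonreal $z$. Let $A=zB-I$, $A_+=zB_+-I$ and $\kappa=\det(A_+A^{-1})/(1-z)$. For a real vector $h$ with $\tilde d=d+h\neq0$, define*

$$\tau=\frac{u^Td}{\|\tilde d\|^2},\qquad \omega=u^Th,\qquad h_+=\tau h+(\alpha-1+\tau)d,$$

$$\tilde g=g-h,\qquad e=(B-I)h,\qquad \chi=h^Te,\qquad W=(z-1)A^{-1}g-h. \tag{3.5}$$

*Define $\tilde g_+,e_+,\chi_+,W_+$ in the same way from $B_+,g_+,h_+$. Then $\omega=-d^Te$, and*

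$$\kappa W_+=W+(1-\kappa\tau)\tilde d,\qquad \kappa\,\tilde d^TW_+=\omega-ze^TA^{-1}g, \tag{3.6}$$

$$\chi_+=\tau^2\chi+\tau\omega^2/\|\tilde d\|^2, \tag{3.7}$$

$$(z-1)\tilde g=AW+ze,\qquad (1-\tau)\|\tilde d\|^2=\omega-\tilde d^T\tilde g. \tag{3.8}$$

*Moreover, given a real $\sigma$, let $\sigma_+=\tau\sigma+\omega/\|\tilde d\|^2$ and $\bar e=e-\sigma\tilde g+(\sigma_+-\sigma)\tilde d$. Then*

$$e_+-\sigma_+\tilde g_+=\tau\bar e,\qquad \tilde d^T\bar e=\chi-\sigma\omega. \tag{3.9}$$

**Proof.** From $u=(I-B)d$ we get $\omega=-d^Te$. The definitions give

$$u=\tilde g+\tilde d,\qquad \tilde g_+=u-\tau\tilde d,\qquad \tilde d^Tu=\tau\|\tilde d\|^2+\omega,\qquad Ah=(z-1)h+ze.$$

These imply (3.8).

Since $A_+-A$ is a multiple of $uu^T$, the Sherman–Morrison formula gives $(1-z)\kappa A_+^{-1}u=A^{-1}u$. Also $u=(1-z)g-Ad$, $g_+=u-(1-\alpha)d$ and $A_+d=(z-1)d$. Hence

$$\kappa(z-1)A_+^{-1}g_+=(z-1)A^{-1}g+[1-(1-\alpha)\kappa]d.$$

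Subtracting $\kappa h_+$ gives the first identity in (3.6). By the symmetry of $A_+$ and $A$, we have $d^TW_+=d^T\tilde g_+$ and $h^TW=h^T\tilde g-ze^TA^{-1}g$. Therefore

$$\begin{aligned}\kappa\,\tilde d^TW_+&=\kappa d^T(u-\tau\tilde d)+h^TW+(1-\kappa\tau)h^T\tilde d\\&=\kappa(u^Td-\tau\|\tilde d\|^2)+h^Tu-ze^TA^{-1}g,\end{aligned}$$

which is the second identity.

Since $(B_+-I)d=0$,

$$e_+=\tau(B_+-I)h=\tau e+\omega u/\|\tilde d\|^2\qquad\text{and}\qquad d^Te_+=0.$$

Thus $\chi_+=\tau h^Te_+$, which gives (3.7). Finally, $\bar e=e-\sigma u+\sigma_+\tilde d$. The first identity in (3.9) follows from the formulas for $e_+$ and $\tilde g_+$, and the second from

$$\tilde d^T\bar e=(\chi-\omega)-\sigma(\tau\|\tilde d\|^2+\omega)+(\tau\sigma\|\tilde d\|^2+\omega).\qquad\square$$

Before iterating these identities we record some crude bounds. Let

$$K\ge10,\qquad K\ge\beta,\qquad |z|\le K,\qquad |\operatorname{Im}z|\ge1/K. \tag{3.10}$$

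Let $B$ and $B_+$ be any symmetric matrices of norm at most $2K$ whose difference has rank at most two. With $A$ and $\kappa$ defined as in Lemma 3.3,

$$\|A^{-1}\|\le\frac{|z|}{|\operatorname{Im}z|}\le K^2,\qquad\|A\|\le K^3,\qquad K^{-11}\le|\kappa|\le K^{11}. \tag{3.11}$$

The last bound holds because $\det(A_+A^{-1})$ and its reciprocal are at most $(1+4K^4)^2$ in modulus. Consequently, under Assumptions 3.1–3.3, every iteration, regular or exceptional, satisfies

$$\|V_{j+1}(z)\|\le K^{17}\|V_j(z)\|. \tag{3.12}$$

The central lemma says that $K$ consecutive regular iterations cost hardly more than one.

**Lemma 3.4** *There is an absolute constant $a\ge 2$ with the following property. Suppose that Assumptions 3.1–3.3 and (3.10) hold, that $\epsilon\le K^{-a}$, and that iterations $i,\dots,k-1$ are regular, where $k-i\le K$. Then*

$$\|V_k(z)\|\le K^{25}\|V_i(z)\|.$$

**Proof.** We may assume that $\epsilon=K^{-a}$. In this proof $O(t)$ denotes a quantity bounded by $K^Ct$, where $C$ is an absolute constant independent of $a$. The constant $a$ is chosen last.

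Append one coordinate to the space. Extend all Hessian approximations by a diagonal entry 1, and all gradients and directions by an entry 0. Model steps remain model steps, and the determinants are unchanged.

We construct vectors $h_j$ in the extended space, with last coordinates $\ell_j>0$. Define $\tilde g_j,e_j,\chi_j,W_j$ from $B_j,g_j,h_j$ by (3.5), and put

$$\xi_j=\frac1{\ell_j}\min_{\sigma\in R}\|e_j-\sigma\tilde g_j\|,\qquad\zeta_j=\frac{|\chi_j|}{\ell_j^2},\qquad t_j=\frac{|q_j|}{|z-1|\,\|V_i(z)\|}.$$

The last coordinate of $e_j-\sigma\tilde g_j$ is $\sigma\ell_j$, so the minimizing $\sigma$ satisfies $|\sigma|\le\xi_j$. We prove by induction that, with $m=j-i$,

$$t_j\ell_j\ge K^{-2},\qquad t_j\|W_j\|\le1+(2m+1)K^{-2}, \tag{3.13}$$

$$\zeta_j\le\frac mK\epsilon^{3/4},\qquad\xi_j\le\frac mK\epsilon^{1/2}, \tag{3.14}$$

$$t_j\phi_j\le(m+1)K^{20}. \tag{3.15}$$

Start with $h_i=(0,K^{-2}/t_i)$. Then $e_i=0$ and $t_i\|(z-1)A_i^{-1}g_i\|=1$. By (3.11), all three statements hold for $j=i$.

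Assume that they hold for some $j<k$. By homogeneity we may rescale the vectors and the numbers $\phi$ so that $t_j=1$. Then $t_{j+1}=|q_{j+1}/q_j|$ lies in $[K^{-11},K^{11}]$. By (3.13) and (3.15), the vectors $g_j$, $g_{j+1}$, $h_j$ are $O(1)$, and $1/\ell_j\le K^2$. The induction step has five parts.

*(i) Passing to the model step.* Take the model step of Lemma 3.2, with $h=h_j$ and $\ell=\ell_j$. Symbols without the index $j$ refer to this step. Its matrices and gradients differ from the true ones by $O(\epsilon)$. Hence

$$\|W\|\le\|W_j\|+O(\epsilon),\qquad\zeta\le\zeta_j+O(\epsilon),\qquad\xi\le\xi_j+O(\epsilon).$$

For the last inequality, use the minimizer from the definition of $\xi_j$, which has modulus at most 1. With $U=B_{j+1}-B_j$, which has rank at most one,

$$\frac{q_{j+1}}{q_j}=\frac{1+z\operatorname{tr}[U(zB_j-I)^{-1}]}{1-z},\qquad\kappa=\frac{1+z\operatorname{tr}[U(zB_j-G)^{-1}]}{1-z}.$$

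Therefore $t_{j+1}=|\kappa|+O(\epsilon)$.

*(ii) The model step.* Let $\sigma$ be the minimizer in the definition of $\xi$. Then $\sigma=O(\epsilon^{1/2})$ and $\|e\|\le\xi(\ell+\|\tilde g\|)=O(\epsilon^{1/2})$.

The direction $d$ may be arbitrarily long. However, the last coordinate of $\tilde d$ is $\ell$, so $\|\tilde d\|\ge K^{-2}$ and $\|d\|/\|\tilde d\|\le1+K^2\|h\|=O(1)$. It follows that $\tau=O(1)$ and $\omega/\|\tilde d\|=O(\epsilon^{1/2})$.

The vectors $\kappa W_+$ and $W$ have the same component orthogonal to $\tilde d$, and so do $\bar e$ and $e-\sigma\tilde g$. The components of $\kappa W_+$ and $\bar e$ along $\tilde d$ are given by (3.6) and (3.9). Using also (3.7), we obtain

$$|\kappa|\,\|W_+\|\le\|W\|+O(\epsilon^{1/2}),\qquad\frac{\|\bar e\|}{\ell}\le\xi+O(\epsilon^{3/4}),\qquad|\chi_+|\le\tau^2\ell^2\zeta+O(\epsilon). \tag{3.16}$$

In particular, $W_+$ and $h_+$ are $O(1)$.

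*(iii) Regularization.* The last coordinate of $h_+$ is $\tau\ell$. Obtain $h_{j+1}$ from $h_+$ by replacing this coordinate with

$$\ell_{j+1}=(\tau^2\ell^2+\eta^2)^{1/2},\qquad\eta=K^{-2}/t_{j+1}.$$

This gives the first inequality of (3.13) at $j+1$. It increases $\|W_+\|$ by at most $\eta$, and it leaves $e_+$ and $\chi_+$ unchanged. Thus $|\chi_+|/\ell_{j+1}^2\le\zeta+O(\epsilon)$.

The last coordinate of $\bar e$ is $\sigma_+\ell$, so $|\sigma_+|\le\|\bar e\|/\ell$. By (3.9),

$$\|e_+-\sigma_+(g_+-h_{j+1})\|^2=\tau^2\|\bar e\|^2+\sigma_+^2\eta^2\le\frac{\|\bar e\|^2}{\ell^2}\,\ell_{j+1}^2. \tag{3.17}$$

The factor $\tau$, which could otherwise amplify errors exponentially, therefore cancels on division by $\ell_{j+1}$.

*(iv) Returning to the true iterate.* Replacing $B_+,g_+$ by $B_{j+1},g_{j+1}$ causes changes of size $O(\epsilon)$, as in (i). From (3.16) and (3.17),

$$t_{j+1}\|W_{j+1}\|\le\|W_j\|+K^{-2}+O(\epsilon^{1/2}),\qquad\zeta_{j+1}\le\zeta_j+O(\epsilon),\qquad\xi_{j+1}\le\xi_j+O(\epsilon^{3/4}).$$

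For $a$ sufficiently large, these imply (3.13) and (3.14) at $j+1$.

*(v) The function value.* For $a$ sufficiently large, the quantities in (ii) satisfy $\|W\|\le2$, $|\kappa|\,\|W_+\|\le2$, $\|e\|\le1$ and $|\omega|\le\|\tilde d\|$. Then (3.6), (3.8) and (3.11) give

$$|1-\kappa\tau|\,\|\tilde d\|\le4,\qquad\|\tilde g\|\le K^5,\qquad|1-\tau|\,\|\tilde d\|\le2K^5.$$

Since $\kappa-1=\kappa(1-\tau)-(1-\kappa\tau)$ and $u=\tilde d+\tilde g$,

$$|\kappa-1|\,\|u\|\le(2K^{16}+4)+2K^{16}\le K^{17}.$$

By (3.4) and the monotonicity of $\phi$,

$$t_{j+1}\phi_{j+1}\le\phi_{j+1}+|\kappa-1|\phi_{j+1}+O(\epsilon)\le\phi_j+21K^{17}+O(\epsilon)\le\phi_j+K^{20}.$$

This proves (3.15) at $j+1$. The constants in the $O$ terms are the same for every $j$, so a single choice of $a$ completes the induction. Finally,

$$\frac{\|V_k(z)\|}{\|V_i(z)\|}=t_k|z-1|\,\|A_k^{-1}g_k\|\le2K\cdot K^2\cdot1.02(K+1)K^{20}\le K^{25}.\qquad\square$$

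The contour in Lemma 3.1 crosses the real axis, where (3.10) fails. This is the reason for averaging over circles.

**Lemma 3.5** *Let Assumptions 3.1–3.3 hold, with $K\ge\max\{10,\beta\}$ and $\epsilon\le K^{-a}$. If $0<r\le1$ and $|z_0|+r\le K$, then*

$$\Phi_k(z_0,r)\le\Phi_i(z_0,r)+50(1+N_k)\log K+100(k-i)\frac{\log K}{\sqrt{Kr}}. \tag{3.18}$$

**Proof.** Divide the regular iterations between $i$ and $k$ into at most $N_k+1+2(k-i)/K$ runs of length at most $K$. At points of the circle with $|\operatorname{Im}z|\ge1/K$, Lemma 3.4 and (3.12) give

$$\log\|V_k(z)\|-\log\|V_i(z)\|\le50\,[1+N_k+(k-i)/K]\log K.$$

At the other nonreal points we apply (3.12) with $1/|\operatorname{Im}z|$ in place of $K$. This bounds the same difference by $17(k-i)\log(1/|\operatorname{Im}z|)$.

The fraction of the circle on which $|\operatorname{Im}z|<t$ is at most $\sqrt{t/r}$. Hence the latter points contribute at most

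$$17(k-i)\left(\frac{\log K}{\sqrt{Kr}}+\int_0^{1/K}\sqrt{t/r}\,\frac{dt}t\right)\le34(k-i)\frac{\log K}{\sqrt{Kr}}$$

to the mean. Since $1/K\le1/\sqrt{Kr}$, (3.18) follows. □

We can now prove the main result.

**Theorem 3.1** *There is an absolute constant $c$ such that the following holds. Let $\beta\ge2$ and $0<\delta\le1/2$. Consider Algorithm 2.1, with exceptional iterations permitted. Suppose that Assumptions 3.1–3.3 hold with $i=0$, that $\|B_0^{-1}\|\le\beta$, and that $\epsilon\le(\delta/\beta)^c$. Then for every $p\in\mathcal P_k$,*

$$\|x_k\|\le(\beta/\delta)^{c(1+N_k)}\,(1+\delta)^k\max_{z\in\Lambda_\delta}|p(z)|\ \|x_0\|. \tag{3.19}$$

**Proof.** Let $X=\beta/\delta\ge4$, $r=1/(2X)$ and $K=X^{20}$, and take $c\ge20a$. Every $\lambda\in\Lambda'$ satisfies $1/\beta\le|\lambda|\le\beta$. Hence Lemma 3.1 applies, and $\Gamma\subset\Lambda_\delta$.

On a circle of radius $r$ centered on $\Gamma$ we have $\|V_0(z)\|\le(\beta/r)\|g_0\|\le X^2\|g_0\|$. Also

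$$\frac{100\log K}{\sqrt{Kr}}\le\frac1X\le\log(1+\delta).$$

By Lemma 3.5, for $z_0\in\Gamma$,

$$e^{\Phi_k(z_0,r)}\le X^2K^{50(1+N_k)}(1+\delta)^k\|g_0\|.$$

Substituting in (3.2), and increasing $c$ if necessary, gives (3.19). □

One consequence is that the number of eigenvalue clusters takes the place of the dimension.

**Corollary 3.1** *In Theorem 3.1, suppose that there are $\lambda_1,\dots,\lambda_m\in\Lambda$ such that each $\lambda\in\Lambda$ satisfies $|\lambda-\lambda_l|\le\delta|\lambda_l|$ for some $l$. Then*

$$\|x_k\|\le(\beta/\delta)^{c(1+N_k)}(1+\delta)^k\left[3\delta(2\beta^2)^m\right]^{\lfloor k/(m+1)\rfloor}\|x_0\|.$$

**Proof.** Take for $p$ the power $\lfloor k/(m+1)\rfloor$ of $(1-z)\prod_l(1-z/\lambda_l)$. At each point of $\Lambda_\delta$, one of the $m+1$ factors is at most $3\delta$ in modulus, and the others are at most $2\beta^2$. □

If $\Lambda$ has $m$ points, $N_k=0$, and $\epsilon$ is small, we may take $\delta=\beta\epsilon^{1/c}$. Over a long run, every $m+1$ iterations then gain on average a fixed power of $\epsilon$, however large $n$ is. Since $B_k-B_0$ has rank at most $k$, this can happen while $B_k$ is still wrong on most of the space. Fast convergence with an inaccurate final matrix, as observed by Khalfan, Byrd, and Schnabel, is therefore to be expected.

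If $B_0$ overestimates the Hessian, the hypotheses on the generated sequence can be guaranteed by a slight inflation of $y_k$. This is a variant of the correction strategy of Rodomanov and Nesterov [2021a] and Ye, Lin, Zhang, and Chang [2021].

**Corollary 3.2** *Let Assumption 3.1 hold, let $2I\preceq B_0\preceq\beta I$ and $0<\delta\le1/2$, and put $\epsilon=(\delta/\beta)^c$. Suppose that on the ball $\|x\|\le\|x_0\|$ the Hessian is continuous and $\|\nabla^2f(x)-I\|\le\gamma\|x\|$, where $\gamma\|x_0\|\le\epsilon/(64\beta^2)$. Take unit steps, and replace $y_k$ in Step 3 by $(1+\theta_k)y_k$, where $\theta_k=\epsilon/(4k+4)$. Then every iteration is well defined, and (3.19) holds for all $k$ with $N_k=0$.*

**Proof.** Let $G_k$ be $1+\theta_k$ times the average Hessian along $s_k$. We show by induction that $I\preceq G_k\preceq B_{k+1}\preceq B_k$.

As long as $I\preceq B_k\preceq\beta I$, the unit step decreases $f$ and gives $\|x_{k+1}\|\le(1-\frac1{2\beta})\|x_k\|$. Since $(k+2)^2e^{-k/(2\beta)}\le4\beta^2$, the numbers $\epsilon_k=\gamma\|x_k\|$ are at most $\epsilon/(16(k+2)^2)$. From

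$$(1+\theta_k-2\epsilon_k)I\preceq G_k\preceq(1+\theta_k+2\epsilon_k)I$$

we get $I\preceq G_k\preceq(1+\epsilon)I$. We also get $G_0\preceq B_0$, and $G_k\preceq G_{k-1}\preceq B_k$ for $k\ge1$.

Thus $F=B_k-G_k$ is positive semidefinite. Either $Fs_k=0$ and $B_{k+1}=B_k$, or

$$B_{k+1}-G_k=F-\frac{Fs_ks_k^TF}{s_k^TFs_k},$$

which lies between $0$ and $F$. This completes the induction.

Lemma 3.2 remains valid with $G=G_k$, the model steplength being $1/(1+\theta_k)$. The rest of the proof of Theorem 3.1 is unchanged. □

## 4. The Asymptotic Rate and a Comparison with the BFGS

### 4.1. Optimality of the SR1 Rate

For a compact set $S\subset R\setminus\{0\}$ define

$$\rho(S)=\inf_{k\ge1}\ \inf_{p\in\mathcal P_k}\Big(\max_{z\in S}|p(z)|\Big)^{1/k},\qquad\rho(\emptyset)=0.$$

This is the asymptotic convergence factor of the conjugate gradient method. It equals $e^{-\mathcal G(0)}$, where $\mathcal G$ is the Green function of $\mathbb C\setminus S$ with pole at infinity; see Nevanlinna [1993] and Driscoll, Toh, and Trefethen [1998]. For a positive interval $[\lambda_-,\lambda_+]$ it is

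$$\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.$$

Let $\Lambda_{\rm ess}$ be the essential spectrum of $B_0^{-1}$. Then

$$\rho(\Lambda')=\rho(\Lambda)=\rho(\Lambda_{\rm ess}). \tag{4.1}$$

Indeed, if $p\in\mathcal P_m$ and $|p|<\theta^m$ on $\Lambda_{\rm ess}$, then $|p|\ge\theta^m$ at only finitely many points of $\Lambda'$. Multiplying high powers of $p$ by a fixed polynomial that vanishes at these points shows that $\rho(\Lambda')\le\theta$.

For a convergent run, let $\epsilon_k$ be the supremum of $\|\nabla^2f(x)-I\|$ over the smallest ball about $0$ containing all $x_j$ with $j\ge k$. Let $\beta_k=\max\{2,\|B_0\|,\dots,\|B_k\|\}$.

**Theorem 4.1** *Consider Algorithm 2.1, with exceptional iterations permitted. Suppose that Assumption 3.1 holds, that $x_k\to0$, that $\{B_k\}$ is bounded, and that $N_k=o(k)$. Then*

$$\limsup_{k\to\infty}\|x_k\|^{1/k}\le\rho(\Lambda_{\rm ess}). \tag{4.2}$$

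*The hypotheses on $B_k$ and $N_k$ may be replaced by the weaker conditions*

$$\log\beta_{2k}=o(\log(1/\epsilon_k)),\qquad(1+N_k)\log\beta_k=o(k), \tag{4.3}$$

*the first of which is void when $\epsilon_k=0$.*

**Proof.** Since $\epsilon_k\to0$, it suffices to assume (4.3). Let $\theta>\rho(\Lambda')$, and choose $p_0\in\mathcal P_m$ with $|p_0|<\theta^m$ on $\Lambda'$. Choose $r\le1$ so small that Lemma 3.1 applies and $|p_0|\le\theta^m$ on $\Gamma$.

Fix $K_*\ge10+\max_{\lambda\in\Lambda'}|\lambda|$, and let $K_l=\max\{K_*,\beta_{2^{l+1}}\}$. For all large $l$, (4.3) gives $\epsilon_{2^l}\le K_l^{-a}$. Apply Lemma 3.5 with $K=K_l$ on each range $[2^l,2^{l+1}]$, stopping the last range at $k$.

The terms $50(1+N_{2^{l+1}})\log K_l$ are $o(2^l)$, so their sum is $o(k)$. At the fixed starting index, $\Phi$ is bounded above on $\Gamma$ by analyticity. Since $K^{-1/2}\log K$ decreases for $K\ge10$,

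$$\sup_{z_0\in\Gamma}\Phi_k(z_0,r)\le o(k)+100k\frac{\log K_*}{\sqrt{K_*r}}.$$

Use (3.2) with $p=p_0^{\lfloor k/m\rfloor}$, take $k$th roots, and let first $k$ and then $K_*$ tend to infinity. This gives $\limsup\|x_k\|^{1/k}\le\theta$, and (4.2) follows from (4.1). □

For example, if the Hessian is Lipschitz continuous, the convergence is at least linear, and $N_k$ is bounded, then (4.3) allows any subexponential growth of $\|B_k\|$.

The factor in (4.2) is the best possible among methods that satisfy

$$x_{k+1}\in x_0+B_0^{-1}\operatorname{span}\{g_0,\dots,g_k\}. \tag{4.4}$$

These include the regular SR1 iteration and the BFGS, since for both the range of $B_k-B_0$ lies in the span of $g_0,\dots,g_k$. Lower bounds of this kind are classical (see Nevanlinna [1993]). We give the standard construction for completeness.

**Proposition 4.1** *Let $f(x)=\frac12\|x\|^2$. For every symmetric nonsingular $B_0$ there is an $x_0\neq0$ such that every sequence satisfying (4.4) obeys*

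$$\|x_k\|\ge\frac{\rho(\Lambda_{\rm ess})^k}{3(k+1)^{5/2}}\|x_0\|\qquad(k\ge1).$$

**Proof.** We may assume that $\Lambda$ is infinite. By the spectral theorem there is a unit vector $v$ whose spectral measure $\mu$ for $B_0^{-1}$ has support $\Lambda$.

For each $k\ge0$ choose $k+1$ points of $\Lambda$ that maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials are bounded by 1 on $\Lambda$. Hence any $p$ of degree at most $k$ satisfies $|p|\ge\max_\Lambda|p|/(k+1)$ at one of the points. By equivalence of norms, there are intervals $I_0,\dots,I_k$ about the points, independent of $p$, such that $|p|\ge\max_\Lambda|p|/(2k+2)$ throughout one of them. Put

$$\psi_k=\frac1{k+1}\sum_{l=0}^k\frac{1_{I_l}}{\mu(I_l)},\qquad\psi=\sum_{k\ge0}\frac{\psi_k}{(k+1)^2},\qquad x_0=\psi(B_0^{-1})^{1/2}v.$$

Then $\|x_0\|^2=\pi^2/6$. By (4.4), $x_k=p(B_0^{-1})x_0$ for some $p\in\mathcal P_k$, and so

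$$\|x_k\|^2\ge\frac{\max_\Lambda|p|^2}{4(k+1)^5}\ge\frac{\rho(\Lambda)^{2k}}{4(k+1)^5}.\qquad\square$$

### 4.2. Comparison of the SR1 and the BFGS Methods

Powell [1986] showed that the BFGS with unit steps can have a long initial phase when $B_0$ is badly scaled. The next theorem exhibits a loss that persists forever, although $B_0$ is a good approximation to the Hessian.

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $Je_l=e_{l-1}+e_{l+1}$, with $e_0=0$.

**Theorem 4.2** *Let $f(x)=\frac12\|x\|^2$ on $\ell^2$, $x_0=e_1$, and $B_0^{-1}=\frac54I+wJ$, where $0<w\le1/10$. Use a backtracking search that starts from the unit step and has Armijo constant at most $1/4$. Then both methods take unit steps throughout, and*

$$\limsup_{k\to\infty}\|x_k^{\rm SR1}\|^{1/k}<w,\qquad\liminf_{k\to\infty}\|x_k^{\rm BFGS}\|^{1/k}\ge\frac{\sqrt w}{53}.$$

**Proof.** Here $\Lambda=[\frac54-2w,\frac54+2w]$. Write $M_k=B_k^{-1}$. Whenever

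$$I\preceq M_k\preceq(\tfrac54+2w)I, \tag{4.5}$$

we have $\|d_k\|^2\le-\frac32g_k^Td_k$, and the unit step is accepted.

For the SR1, the semidefiniteness argument in Corollary 3.2, applied to $I-B_k$, shows that the update is well defined and that $B_k\preceq B_{k+1}\preceq I$. Thus (4.5) holds and all iterations are regular. The number $\rho=\rho(\Lambda)$ satisfies $\rho+1/\rho=5/(4w)$, so $\rho<w$. Theorem 4.1 gives the first assertion.

For the BFGS, drop the index $k$, and let $P$ be the orthogonal projector onto $d^\perp$. Since $y=s$, the inverse update is $M_+=PMP+I-P$, which preserves (4.5). Put $z=\frac54+\frac52w$, so that $zI-M\succeq\frac w2I$ and $\frac14\le z-1\le\frac12$. Define

$$v=(zI-M)^{-1}d,\qquad m=\frac{d^Tv}{\|d\|^2},\qquad\theta=\frac{d^TM^{-1}d}{\|d\|^2}\in[\tfrac23,1],\qquad\mu=\frac{\|(M-I)d\|^2}{\|d\|^2}.$$

We have $Pg=g+\theta d$ and $g_+=Pg+(1-\theta)d$. Applying $P$ to $(zI-M)(md+Pv)=d$ gives $(zI-M_+)Pv=mPMd$. Therefore

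$$d_+=-\theta PMd-(1-\theta)d,\qquad v_+=-\frac\theta mPv-\frac{1-\theta}{z-1}d. \tag{4.6}$$

By induction, $d_j$ and the range of $M_j-M_0$ lie in the span of $e_1,\dots,e_{j+2}$. Also

$$v_0=e_1-\frac zw\sum_{l\ge1}2^{-l}e_l.$$

By (4.6), coordinate $k+2$ of $v_k$ has modulus $(z/w)2^{-k-2}\prod_{j<k}(\theta_j/m_j)$. In particular the method does not terminate. Since $\|x_k\|\ge\frac23\|d_k\|\ge\frac w3\|v_k\|$,

$$\|x_k\|\ge\frac{3^{-k}}{10}\prod_{j<k}m_j^{-1}. \tag{4.7}$$

It remains to show that two consecutive values of $m$ cannot both be of order $1/w$. From $I-M^{-1}\succeq\frac23(M-I)\succeq0$ and (4.6),

$$\|d_+\|^2=\theta^2\|PMd\|^2+(1-\theta)^2\|d\|^2\ge\tfrac49\mu\|d\|^2.$$

Moreover $(PMd)^Tv=(zm-1)\|d\|^2-m\,d^TMd\le m(z-1)\|d\|^2$, so

$$d_+^Tv_+\le\left[\theta^2(z-1)+\frac{(1-\theta)^2}{z-1}\right]\|d\|^2\le\|d\|^2.$$

Hence $\mu m_+\le9/4$. For $1\le\lambda\le z-w/2$, distinguishing the cases $\lambda\le9/8$ and $\lambda>9/8$ gives

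$$\frac1{z-\lambda}\le8+\frac{128(\lambda-1)^2}{w}.$$

Thus $m\le8+128\mu/w$. Together with $m_+\le2/w$, this yields $mm_+\le304/w$.

By (4.7), $\|x_k\|\ge\frac1{10}(\sqrt w/53)^k$ for even $k$. Since $\|x_k\|$ is nonincreasing, the second assertion follows. □

As the required accuracy increases, the ratio of BFGS iterations to SR1 iterations is therefore at least $\log(1/w)/\log(53/\sqrt w)$ in the limit. This tends to 2 as $w\to0$. With exact line searches the BFGS would attain the conjugate gradient rate here, so the difference lies in how the two updates tolerate an inexact search.

We close this section by showing that exceptional iterations cannot be ignored in Theorems 3.1 and 4.1.

**Example 4.1** Let $f(x)=\frac12\|x\|^2$ on $R^2$, let $0<t\le\frac12$, and take

$$B_0^{-1}=\begin{bmatrix}1+t&0\\0&1-t\end{bmatrix},\qquad x_0=\begin{bmatrix}\sqrt{1-t}\\\sqrt{1+t}\end{bmatrix}.$$

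The unit step is accepted, and it multiplies the two coordinates by $-t$ and $t$. The denominator in (1.2) is

$$t\left[(1+t)[x_0]_1^2-(1-t)[x_0]_2^2\right]=0.$$

If the update is skipped, the same happens at every iteration. The matrices are constant and positive definite, and $\rho(\Lambda)=0$, but $\|x_k\|=t^k\|x_0\|$.

## 5. Conclusions and Future Research

Near a nondegenerate minimizer, a line search SR1 method with bounded matrices and few exceptional iterations exploits the whole spectrum of the preconditioned Hessian, as the conjugate gradient method does on a quadratic. It needs no restarts, accurate line searches, positive definiteness, or independent steps to do so. This explains how the method can be fast long before its matrices are accurate. It also gives a precise sense in which the SR1 is superior to the BFGS under the same backtracking search.

The results are local and assume exact arithmetic. The exponent $c$ produced by the proof is large, so (3.19) describes how the rate depends on the problem but is not a practical error estimate. Boundedness of the matrices is a hypothesis for the unmodified method on nonquadratic functions. We have proved it only for the variant in Corollary 3.2.

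Two questions seem especially worth pursuing. One is whether a simple safeguard can keep the matrices bounded for an arbitrary $B_0$ at no cost in (3.19); Example 4.1 shows that skipping is not such a safeguard. The other is whether a trust region SR1 method satisfies the same bound without its boundary steps being counted as exceptional.
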